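# Fewer than √n Newton Solves for Monotone Affine Variational Inequalities with Box Constraints, Given Selected Entries of the Inverse

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the variational inequality $VIP(X,F)$, where $X\subset\mathbb R^n$ is a bounded box and $F(x)=Mx+q$ is monotone. Path-following methods solve it with about $\sqrt n$ Newton systems per digit of accuracy. We show that the exponent $1/2$ can be lowered if the method is randomized and may also read selected entries of the inverse Newton matrix. Two continuation algorithms are built on the Chen–Harker–Kanzow function. The counts below are expected values, up to logarithmic factors. (a) For every $c\in[0,1/6]$, the explicit algorithm uses $n^{1/2-c}$ solves and $n^{1/2+5c}$ adaptively chosen entries. Thus $n^{2/5}$ solves suffice with $n$ entries in total, and $n^{1/3}$ solves suffice with $n^{4/3}$ entries. (b) The implicit algorithm makes $n^{2/5}$ calls altogether, each call being one solve or one batch of at most $n$ entries. Solves with the transposed matrix are allowed. No structure or conditioning of $M$ is assumed, and the remaining arithmetic is polynomial. If $F$ is strongly monotone with a known modulus, the box may be unbounded. The bounds concern access to the Newton matrices, not running time.

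**Mathematics Subject Classifications.** 90C33, 90C60, 65K05.

**Key words:** Box constraints, continuation algorithms, oracle complexity, randomized algorithms, variational inequalities.

## 1. Introduction

Let $F(x)=Mx+q$ and $X=[l,u]\subseteq\mathbb R^n$. We study the problem of finding $x^*$ with

$$VIP(X,F)\qquad x^*\in X,\quad F(x^*)^T(x-x^*)\ge0,\quad\forall x\in X. \tag{1.1}$$

For monotone $F$, this includes convex quadratic programs and bilinear saddle point problems over boxes.

Jian, Mo and Li [10] gave two continuation algorithms for strongly monotone problems with box constraints, based on the smoothing function of Chen and Harker [5]. Their explicit algorithm reduces the size of the systems to be solved, and their implicit algorithm replaces a series of nonlinear systems by a single one. After the multipliers are eliminated and the rows are scaled, their Newton matrices are the Jacobian of $F$ plus a nonnegative diagonal matrix. They do not bound the number of Newton systems, and this number is our subject.

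For monotone affine problems, the standard bound is $O(\sqrt n)$ systems for each halving of the gap [12]. Dai, Diao, Liu and Zhang [8] recently reached this bound with a smoothing Newton method for conic linear programs. Ma, Végh and Vladu [15] improved the dependence on the handicap for sufficient matrices, but their bound is still $O(\sqrt n)$ in the monotone case. Smaller counts are known under additional structure, such as low rank [13], network structure [16] or an M-matrix [19]. The fast implementations [3, 7] lower the cost of an iteration and keep a square-root number of iterations.

A Newton solve returns $n$ numbers. We show that a few further numbers from the same inverse matrix reduce the number of solves by a power of $n$, for every monotone $M$. Up to logarithmic factors, the totals for a bounded box are as follows.

| Method | Solves | Entries of the inverse |
|---|---|---|
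| Short-step path following | $n^{1/2}$ | none |
| Theorem 1, $0\le c\le1/6$ | $n^{1/2-c}$ | $n^{1/2+5c}$ |
| Theorem 1, $c=1/10$ | $n^{2/5}$ | $n$ |
| Theorem 1, $c=1/6$ | $n^{1/3}$ | $n^{4/3}$ |

In the third line, all the entries together are about as many numbers as a single solve returns. They are, however, requested at many different moments. Theorem 2 also bounds the number of requests: about $n^{2/5}$ calls suffice, each returning at most $n$ numbers. To our knowledge, no exponent below $1/2$ was known for the whole class with this kind of access. We do not obtain such an exponent from solves alone, and we do not improve the best running times for explicitly given matrices.

The main idea is to keep one Newton matrix during a long step and to separate the coordinates that move quickly from the others. A potential function shows that the former are few, so their interaction can be read from a small submatrix of the inverse. The other coordinates need only occasional solves. One random sketch, computed at the start of the long step, detects when a coordinate begins to move quickly.

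Several ingredients are borrowed. The nonexpansive reformulation underlies the splitting methods of Lions and Mercier [14], and our proximity measure is Darvay's [9]. Increasing weights on coordinates with large residuals is the width reduction of [1, 6], where the exponent $1/3$ appears for approximate maximum flow and for $\ell_p$ regression. Sketches are used to find large coordinates in [3, 4] and to estimate row norms in [18]. A learned model of a matrix saves matrix-vector products in [11]. The closest work on long steps that we know is the preprint [23]. It recenters a linear program by applying mirror descent to a nonlinear fixed-point equation, with the aim of reducing running time.

Section 2 sets up the continuation scheme, and Section 3 gives two tools. The explicit and implicit algorithms are treated in Sections 4 and 5. Section 6 contains concluding remarks.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm and $\mathbf 1$ is the vector of ones. Products, quotients and scalar functions of vectors are taken by components. All constants in $O(\cdot)$ are absolute.

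## 2. The Continuation Scheme

The following assumption is in force except in Corollary 1.

**ASSUMPTION A.** The matrix $M+M^T$ is positive semidefinite, and $l<u$ are finite.

Let $x^0=(l+u)/2$ and $\operatorname{gap}(x)=\max_{x'\in X}F(x)^T(x-x')$. For $\varepsilon\in(0,1)$, an *$\varepsilon$-solution* is a point $x\in X$ with $\operatorname{gap}(x)\le\varepsilon\operatorname{gap}(x^0)$. We may suppose that $\operatorname{gap}(x^0)>0$.

**DEFINITION.** A *Newton matrix* is a matrix $K=M+H$, where the algorithm chooses the positive diagonal matrix $H$.

(i) A *solve* returns $K^{-1}b$ or $K^{-T}b$ for a chosen vector $b$.

(ii) An *entry* is a number $(K^{-1})_{ij}$ for a chosen pair $(i,j)$.

(iii) A *call* is one solve or one simultaneous request for at most $n$ entries.

Our algorithms receive $l$, $u$ and $F(x^0)$, and obtain all further information through calls. Arithmetic is exact, and square roots and standard Gaussian samples count as single operations.

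Put $N=2n$, $A=(I,-I)^T$ and $s(x)=(x-l,\,u-x)\in\mathbb R^N$. The affine set

$$\Gamma=\{(s(x),y):\ x\in\mathbb R^n,\ y\in\mathbb R^N,\ A^Ty=F(x)\}$$

is monotone, because any two of its points satisfy

$$(s-s')^T(y-y')=(x-x')^TM(x-x')\ge0. \tag{2.1}$$

Moreover, $F(x)^T(x-x')=y^T(s(x)-s(x'))$. Hence a nonnegative point of $\Gamma$ gives $x\in X$ with $\operatorname{gap}(x)\le s^Ty$.

Fix a radius $R\in[1,\sqrt N]$. For $\mu>0$ and a positive pair $(s,y)$, write $\tau=\sqrt{sy/\mu}$, and define

$$\mathcal N(\mu)=\{(s,y)\in\Gamma:\ s,y>0,\ \ \tau\ge\tfrac12\mathbf 1,\ \ \|\tau-\mathbf 1\|\le R\}.$$

A *stage* starts from a point of $\mathcal N(\mu)$ and returns a positive point of $\Gamma$ whose vector $\tau^+$, for the same $\mu$, satisfies

$$\tau^+\ge\tfrac12\mathbf 1,\qquad\|\tau^+-\mathbf 1\|^2\le\tfrac34R^2. \tag{2.2}$$

**PROPOSITION 1.** *An $\varepsilon$-solution is obtained after $O((\sqrt n/R)\ln(2n/\varepsilon))$ stages.*

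*Proof.* Let $a=(u-l)/2$ and $\mu_0=\operatorname{gap}(x^0)/R^2$. Let $F^+$ and $F^-$ be the positive and negative parts of $F(x^0)$. The point

$$s=(a,a),\qquad y=(F^++\mu_0/a,\ F^-+\mu_0/a)$$

lies in $\Gamma$ and has $\tau\ge\mathbf 1$. Also

$$\|\tau-\mathbf 1\|^2\le\|\tau\|^2-N=a^T|F(x^0)|/\mu_0=R^2,$$

so it lies in $\mathcal N(\mu_0)$.

Let $\gamma=R/(16\sqrt N)$. After each stage, replace $\mu$ by $\mu/(1+\gamma)^2$. This multiplies $\tau^+$ by $1+\gamma$, and

$$\|(1+\gamma)\tau^+-\mathbf 1\|\le\tfrac{17}{16}\cdot\tfrac{\sqrt3}2R+\tfrac1{16}R\le R.$$

So the next stage can start. On $\mathcal N(\mu)$ we have $s^Ty=\mu\|\tau\|^2\le4N\mu$. After $p$ stages, therefore, $s^Ty\le4N(1+\gamma)^{-2p}\operatorname{gap}(x^0)$. □

From now on we consider one stage, with starting point $(s^\circ,y^\circ)\in\mathcal N(\mu)$ and corresponding vector $\tau$. Let $d=\sqrt{s^\circ/y^\circ}$ and $D=\operatorname{diag}(d)$, and introduce the coordinates

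$$w=\frac{s/d+dy}{2\sqrt\mu},\qquad z=\frac{s/d-dy}{2\sqrt\mu}.$$

Then $sy/\mu=w^2-z^2$, and $s,y>0$ exactly when $w>|z|$. The starting point is $(w,z)=(\tau,0)$.

**PROPOSITION 2.** *Let $K=M+A^TD^{-2}A$ and $C=2D^{-1}AK^{-1}A^TD^{-1}-I$. Then $\Gamma$ is described by*

$$z=C(w-\tau),\qquad w\in\mathbb R^N,$$

*and $\|C\|\le1$. A product of a vector with $C$ or $C^T$ costs one solve, and an entry of $C$ costs one entry.*

*Proof.* The matrix $A^TD^{-2}A$ is positive diagonal, so $K$ is a Newton matrix, and it is nonsingular. The differences from the starting point are characterized by $\delta s=A\,\delta x$ and $A^T\delta y=M\delta x$. Substituting $\delta y=2\sqrt\mu D^{-1}\delta w-D^{-2}\delta s$ gives

$$K\delta x=2\sqrt\mu A^TD^{-1}\delta w.$$

Hence $\delta w$ is arbitrary, and $\delta z=D^{-1}\delta s/\sqrt\mu-\delta w=C\delta w$. Inequality (2.1) says that $\|\delta z\|\le\|\delta w\|$. The last assertion holds because each row of $A$ has one nonzero entry. □

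The Chen–Harker–Kanzow equation $a+b-\sqrt{(a-b)^2+4\mu}=0$, applied to $a=s/d$ and $b=dy$, reads $w=\sigma(z)$ with $\sigma(t)=\sqrt{1+t^2}$. For $\xi\in\mathbb R^N$ we therefore define

$$\rho(\xi)=C(\sigma(\xi)-\tau)-\xi,\qquad\chi(\xi)=-2\xi^T\rho(\xi)-\|\rho(\xi)\|^2. \tag{2.3}$$

Any weighted sum of values of $\rho$ costs only one solve. The function

$$Q(w)=\|w\|^2-\|C(w-\tau)\|^2$$

is convex and equals $s^Ty/\mu$ on $\Gamma$.

**LEMMA 1.** *For every $\xi$,*

$$Q(\sigma(\xi))=N+\chi(\xi),\qquad\chi(\xi)\ge-R^2,\qquad\|\rho(\xi)\|\le R+2\|\xi\|.$$

*Proof.* The identity follows from $Q(\sigma(\xi))=N+\|\xi\|^2-\|\xi+\rho(\xi)\|^2$. Since $\|C\|\le1$ and $\sigma\ge1$,

$$Q(\sigma(\xi))\ge2\tau^T\sigma(\xi)-\|\tau\|^2\ge N-\|\tau-\mathbf 1\|^2\ge N-R^2.$$

The last bound follows from $\|\sigma(\xi)-\mathbf 1\|\le\|\xi\|$. □

The next lemma shows that a stage only needs the residual $\rho$ to be small on average.

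**LEMMA 2.** *Let bars denote a weighted mean over finitely many points $\xi$. Suppose that*

$$\|\bar\rho\|_\infty\le\tfrac12,\qquad\|\bar\rho\|^2\le R^2/16,\qquad\bar\chi\le R^2/4.$$

*Then the point of $\Gamma$ with $w^+=\frac12\bigl(\tau+\overline{\sigma(\xi)}\bigr)$ is positive and satisfies (2.2).*

*Proof.* We have $z^+=\frac12(\bar\xi+\bar\rho)$, so

$$(w_j^+,z_j^+)=\tfrac12(\tau_j,\bar\rho_j)+\tfrac12\overline{(\sigma(\xi_j),\xi_j)}.$$

All pairs on the right lie in the cone $\{(a,b):a\ge|b|\}$, on which $\sqrt{a^2-b^2}$ is concave. Therefore the new point is positive, and

$$\tau_j^+\ge\tfrac12\sqrt{\tau_j^2-\bar\rho_j^2}+\tfrac12.$$

This gives $\tau_j^+\ge\frac12$. As $\tau_j\ge\frac12$, it also gives $\tau_j^+\ge\frac12(\tau_j+1)-\bar\rho_j^2$. Convexity of $Q$ and Lemma 1 give

$$\|\tau^+\|^2=Q(w^+)\le\tfrac12\|\tau\|^2+\tfrac12(N+\bar\chi).$$

Combining the last two estimates, we obtain

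$$\|\tau^+-\mathbf 1\|^2\le\tfrac12\|\tau-\mathbf 1\|^2+\tfrac12\bar\chi+2\|\bar\rho\|^2\le\tfrac34R^2.\qquad\square$$

## 3. Increasing Weights and Random Sketches

Both algorithms use a threshold $\theta\in[1,R]$ and the numbers

$$\Lambda_0=1000\,\theta\ln N,\qquad\nu=2R^2\Lambda_0/\theta^2. \tag{3.1}$$

They maintain vectors $\zeta$ and $W$, starting from $\zeta=0$ and $W=\mathbf 1$. To *feed* a number $g$ to coordinate $j$ means to perform, in this order,

$$\zeta_j:=\zeta_j+W_jg,\qquad W_j:=\max\{W_j,|\zeta_j|/\theta\}.$$

Thus $W$ never decreases, and $|\zeta|\le\theta W$ after each feed. We use the potential

$$V=\sum_j\bigl(\zeta_j^2/W_j+\theta^2(W_j-1)\bigr).$$

**LEMMA 3.** (i) *Feeding $g$ to coordinate $j$ increases $V$ by at most $2\zeta_jg+W_jg^2$, where $\zeta_j,W_j$ are the old values.*

(ii) *If all numbers fed to coordinate $j$ have absolute value at most $2\theta$, then their sum has absolute value at most $|\zeta_j|/W_j+3\theta\ln W_j$, where $\zeta_j,W_j$ are the final values.*

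*Proof.* We omit the index $j$.

(i) Let primes denote the new values. If $W'>W$, then $|\zeta'|=\theta W'$, so

$$\zeta'^2(1/W-1/W')\ge\theta^2(W'-W).$$

In either case the increase is at most $(\zeta'^2-\zeta^2)/W=2\zeta g+Wg^2$.

(ii) Let $\zeta_t,W_t$ be the values after $t$ feeds, for $0\le t\le T$. The sum equals

$$\sum_{t=1}^T\frac{\zeta_t-\zeta_{t-1}}{W_{t-1}}=\frac{\zeta_T}{W_T}+\sum_{t=1}^T\frac{\zeta_t}{W_{t-1}}\Bigl(1-\frac{W_{t-1}}{W_t}\Bigr).$$

Now use $|\zeta_t|\le3\theta W_{t-1}$ and $0\le1-W_{t-1}/W_t\le\ln(W_t/W_{t-1})$. □

**PROPOSITION 3.** *Suppose that a procedure records points $\xi^t$ with positive weights $\lambda_t$ of total $\Lambda\ge\Lambda_0$. Suppose that the numbers fed to each coordinate $j$ have absolute value at most $2\theta$ and sum to $\sum_t\lambda_t\rho_j(\xi^t)$. If at the end*

$$V\le\theta^2\nu,\qquad\sum_t\lambda_t\chi(\xi^t)\le R^2\Lambda/4,$$

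*then the recorded points satisfy the hypotheses of Lemma 2.*

*Proof.* We have $W_j\le1+\nu\le1+2000N\ln N\le N^{12}$. Lemma 3(ii) gives

$$\|\bar\rho\|_\infty\le\theta(1+36\ln N)/\Lambda_0\le\tfrac12.$$

Since $\ln^2W_j\le W_j-1$, it also gives

$$\|\bar\rho\|^2\le18V/\Lambda^2\le36R^2/\Lambda_0\le R^2/16.$$

The bound on $\bar\chi$ is assumed. □

The following standard estimate is our only probabilistic tool.

**LEMMA 4.** *Let $Z\in\mathbb R^{k\times N}$ have independent centered Gaussian entries of variance $1/k$. For fixed vectors $a,b$ and $t\in(0,1)$,*

$$|(Za)^T(Zb)-a^Tb|\le t\|a\|\|b\| \tag{3.2}$$

*holds with probability at least $1-4e^{-kt^2/8}$.*

*Proof.* A chi-squared variable $Y$ with $k$ degrees of freedom satisfies $\Pr(|Y/k-1|\ge t)\le2e^{-kt^2/8}$; see [20, Example 2.11]. Normalize $a$ and $b$, apply this bound to $\|Z(a+b)\|^2$ and $\|Z(a-b)\|^2$, and subtract. □

A *sketch of precision $t$* is such a matrix with $k=\lceil c_0t^{-2}\ln N\rceil$. In each stage we shall need (3.2) for $N^{O(1)}$ pairs, each independent of the sketch concerned. We fix the absolute constant $c_0$ so that all these inequalities hold with probability at least $1/2$. Such a run is called *good*.

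An attempt at a stage is abandoned if it exceeds the number of calls, entries or operations proved below for good runs. Otherwise its output is computed by one solve and tested for positivity and (2.2). Failed attempts are repeated with new randomness. Thus the result is always correct, and a stage takes at most two attempts in expectation.

## 4. The Explicit Continuation Algorithm

The algorithm takes very short explicit steps. Coordinates in a set $B$ are updated at every step. The residuals of the other coordinates are collected in a vector $G$ and fed later. We first describe the iteration as if $\rho$ were freely available, and then show how to carry it out with few solves.

**Explicit continuation algorithm (one stage)**

*Step 0.* Set $\theta=R^{2/3}$, $J=\lceil\theta\sqrt N(1+\nu)\rceil$ and $\lambda=1/(4J)$. Set $\zeta=0$, $W=\mathbf 1$ and $B=\emptyset$.

*Step 1.* Start a new *period*: set $G=0$ and draw a new sketch $S$ of precision $1/2$.

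*Step 2.* Record the point $\zeta$ with weight $\lambda$. Put $r=\rho(\zeta)$ and $G:=G+\lambda r$. Feed $\lambda r_j$ to each $j\in B$. Then, for each $j\notin B$ with $|G_j|\ge\theta$, feed $G_j$ to $j$ and add $j$ to $B$.

*Step 3.* If the period has had fewer than $J$ steps, $\|SG\|<R$, and the total recorded weight is below $\Lambda_0$, return to Step 2.

*Step 4.* Feed $G_j$ to each $j\notin B$, and then add to $B$ all $j$ with $W_j\ge2$. If the total recorded weight is below $\Lambda_0$, return to Step 1. Otherwise output the point of Lemma 2.

**LEMMA 5.** *For any choice of the sketches, the algorithm completes the stage. The recorded points $\xi^t$ and their total weight $\Lambda\le\Lambda_0+\frac14$ satisfy*

$$\lambda\|\rho(\xi^t)\|\le1,\qquad\sum_t\lambda\|\rho(\xi^t)\|^2\le2R^2\Lambda, \tag{4.1}$$

*and at most $\nu$ coordinates reach $W_j\ge2$.*

*Proof.* We show by induction that $\max_jW_j\le1+\nu$. Suppose this has held at all points recorded so far. At these points $\|\xi^t\|\le J$, so Lemma 1 gives $\lambda\|\rho(\xi^t)\|\le3\lambda J\le1$. Also $\lambda W_j\le\frac12$. Write $r^t=\rho(\xi^t)$.

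By Lemma 3(i), feeding $\lambda r_j^t$ to $j\in B$ increases $V$ by at most

$$\lambda\bigl(2\xi_j^tr_j^t+\tfrac12(r_j^t)^2\bigr). \tag{4.2}$$

A coordinate $j\notin B$ has $W_j<2$ and has not moved during the current period. A period has total weight at most $1/4$, so the Cauchy–Schwarz inequality gives, for every $j$,

$$G_j^2\le\tfrac14\sum_{t\text{ in the period}}\lambda(r_j^t)^2. \tag{4.3}$$

Hence feeding $G_j$ to $j\notin B$ increases $V$ by at most the sum of (4.2) over the steps of the period so far.

Imagine that all pending numbers $G_j$, $j\notin B$, are fed now, and let $V'$ be the resulting potential. Summing (4.2) and using (2.3), we get

$$V'+\tfrac12\sum_t\lambda\|r^t\|^2+\sum_t\lambda\chi(\xi^t)\le0. \tag{4.4}$$

By Lemma 1, $V'\le R^2(\Lambda_0+\frac14)\le\theta^2\nu$. Feeding does not decrease weights, so $\sum_j(W_j-1)\le\nu$ both before and after these feeds. This completes the induction.

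At termination nothing is pending and $V'=V$. Thus (4.4) gives (4.1) and $\sum_t\lambda\chi(\xi^t)\le0$. Every number fed has absolute value at most $\theta+1\le2\theta$, so Proposition 3 applies. □

**LEMMA 6.** *With probability at least $1/2$, the stage can be carried out with $O(R^{2/3}\ln^2N)$ solves, $O(R^{8/3}\ln^2N)$ entries and $N^{O(1)}$ arithmetic operations.*

*Proof.* We first give the implementation. At the start, draw one further sketch $Z$ of precision $\theta/(12R)$, and compute $ZC$ by transposed solves. At the start of each period, compute $SC$ and the residual $\rho(\zeta^0)$ at the current point $\zeta^0$. By (2.3), the vectors $ZG$ and $SG$ are then available at every step without calls.

Maintain an increasing set $P\supseteq B$, and keep all entries of $C$ on $P\times P$. Whenever $G$ is updated, add to $P$ every $j$ with

$$|(Z^TZG)_j|\ge\theta/2. \tag{4.5}$$

Every point $\zeta$ recorded in the current period differs from $\zeta^0$ only on $B$. For $j\in P$ we therefore know

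$$\rho_j(\zeta)=\rho_j(\zeta^0)+\sum_{i\in B}C_{ji}\bigl(\sigma(\zeta_i)-\sigma(\zeta_i^0)\bigr)-(\zeta_j-\zeta_j^0)$$

at all these points, and hence we know $G_j$ exactly. The test $|G_j|\ge\theta$ in Step 2 is made only for $j\in P$. In Step 4 the whole vector $G$ is computed by one solve.

Next we specify the good event. It refers to the iteration as originally described, in which all coordinates are tested.

Given the state at the start of a period, the vectors $G$ that would occur if the period lasted $J$ steps do not depend on its sketch $S$. We require

$$\tfrac12\|G\|^2\le\|SG\|^2\le\tfrac32\|G\|^2$$

for each of them. The original iteration does not involve $Z$ at all. We require (3.2) for $Z$, for each vector $G$ that occurs, and for each coordinate vector. There are $N^{O(1)}$ steps, so this event has probability at least $1/2$.

Assume it holds. Before each step, either $G=0$ or the test of Step 3 has been passed, so $\|G\|\le\sqrt2R$. By (4.1), $\|G\|\le3R$ after the step, and therefore

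$$\|Z^TZG-G\|_\infty\le\theta/4.$$

Every $j$ with $|G_j|\ge\theta$ then satisfies (4.5). By induction, the implementation follows the original iteration exactly.

It remains to count. A coordinate satisfying (4.5) has $|G_j|\ge\theta/4$. By (4.3), it contributes at least $\theta^2/4$ to the sum in (4.1). There are at most $8R^2\Lambda/\theta^2\le5\nu$ such coordinates. Every other member of $P$ has $W_j\ge2$. Hence $|P|\le6\nu$, and the number of entries is

$$O(\nu^2)=O(R^4\theta^{-2}\ln^2N).$$

At most $4\Lambda$ periods have $J$ steps. A period ending with $\|SG\|\ge R$ has $\|G\|^2\ge2R^2/3$. By (4.3), it contributes at least $8R^2/3$ to the sum in (4.1). So there are at most $5\Lambda+1$ periods, each using $O(\ln N)$ solves. Including the computation of $ZC$, the number of solves is

$$O(\theta\ln^2N+R^2\theta^{-2}\ln N).$$

Substituting $\theta=R^{2/3}$ gives the stated counts. Each step takes polynomially many operations. □

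Write $\ell=\ln^2(2n)\,\ln(2n/\varepsilon)$.

**THEOREM 1.** *Suppose that Assumption A holds, and let $c\in[0,1/6]$. With $R=n^{3c}$, the explicit algorithm returns an $\varepsilon$-solution using, in expectation,*

$$O(n^{1/2-c}\ell)\ \text{ solves}\qquad\text{and}\qquad O(n^{1/2+5c}\ell)\ \text{ entries}.$$

*The expected number of other operations is $n^{O(1)}\ln(2n/\varepsilon)$, up to a constant factor.*

*Proof.* Proposition 1 gives $O(n^{1/2-3c}\ln(2n/\varepsilon))$ stages. By Lemmas 5 and 6, each takes $O(n^{2c}\ln^2N)$ solves and $O(n^{8c}\ln^2N)$ entries in expectation. □

## 5. The Implicit Continuation Algorithm

The explicit algorithm requests entries whenever $P$ grows, which may happen much more often than it makes a solve. We now bound the total number of calls. Many short steps are replaced by one implicit step, which is computed from a model of $C$ and then corrected with the true residual, in the manner of the prox-method [17].

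In this section let $B=\{j:W_j\ge2\}$. Let $\Omega$ be the diagonal matrix with $\Omega_{jj}=W_j$ for $j\in B$ and $\Omega_{jj}=0$ otherwise. Define the trust region

$$\mathcal K=\{R\,\Omega^{1/2}a+(R^2/\theta)b:\ \|a\|\le1,\ \|b\|_1\le1\}$$

and its support function

$$\|v\|_*=\max_{\Delta\in\mathcal K}\Delta^Tv=R\|\Omega^{1/2}v\|+(R^2/\theta)\|v\|_\infty.$$

If $\Delta\in\mathcal K$ and $|v|\le|\Delta|$, then $v\in\mathcal K$, as one sees by multiplying $a$ and $b$ by the same diagonal contraction.

The model need not be monotone. We therefore solve its variational inequality over $\mathcal K$ only on average, in the sense of [21], by the online gradient method [22]. Let $L=(R\,\Omega^{1/2},\ (R^2/\theta)I)$.

**LEMMA 7.** *Let $f:\mathcal K\to\mathbb R^N$ satisfy $\|L^Tf\|\le\beta$ with $\beta>0$, and put $h=\lceil(24\beta/R^2)^2\rceil$. With $h$ evaluations of $f$ one can find $\Delta^1,\dots,\Delta^h\in\mathcal K$ such that*

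$$\frac1h\sum_i(\Delta^i)^Tf(\Delta^i)\ge\Bigl\|\frac1h\sum_if(\Delta^i)\Bigr\|_*-\frac{R^2}{16}.$$

*Proof.* Let $U$ be the product of the Euclidean and $\ell_1$ unit balls, so that $\mathcal K=LU$. Let $\Pi$ be the projection onto $U$, which is computed by normalization and sorting. Put

$$v^1=0,\qquad\Delta^i=Lv^i,\qquad v^{i+1}=\Pi\Bigl(v^i+\frac{L^Tf(\Delta^i)}{\beta\sqrt h}\Bigr).$$

For every $v\in U$,

$$\|v^{i+1}-v\|^2\le\|v^i-v\|^2-\frac2{\beta\sqrt h}f(\Delta^i)^T(Lv-\Delta^i)+\frac1h.$$

Summing and using $\|v\|^2\le2$, we get

$$\frac1h\sum_if(\Delta^i)^T(Lv-\Delta^i)\le\frac{3\beta}{2\sqrt h}\le\frac{R^2}{16}.$$

Now maximize over $v\in U$. □

**Implicit continuation algorithm (one stage)**

*Step 0.* Set $\theta=R^{4/5}$, $\eta=10^{-4}\theta^2/R^2$, $\zeta=0$, $W=\mathbf 1$ and $P=\emptyset$. Draw a sketch $Z$ of precision $\eta/3$ and compute $(CZ^T)Z$. Obtain $\tilde C$ from this matrix by replacing all entries of absolute value at most $2\eta/3$ by zero.

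*Step 1.* Update $B$ and $\Omega$. Draw a new sketch $S$ of precision $1/2$, and compute $C\Omega^{1/2}S^T$ and $C^T\Omega^{1/2}S^T$. Add to $P$ all of $B$, and every $i$ for which row $i$ of one of these matrices has squared norm above $\eta/2$. Read the entries of $C$ on $(P\times B)\cup(B\times P)$ that have not yet been read. Let $\hat C$ equal $C$ on this set and $\tilde C$ elsewhere.

*Step 2.* Compute $\rho(\zeta)$, and apply Lemma 7 to

$$f(\Delta)=\rho(\zeta)+\hat C\bigl(\sigma(\zeta+\Delta)-\sigma(\zeta)\bigr)-\Delta.$$

Put $\xi^i=\zeta+\Delta^i$, and compute $r=h^{-1}\sum_i\rho(\xi^i)$ by one solve.

*Step 3.* Set $\lambda=\min\{1/2,\ R^2/\|r\|_*\}$, with $\lambda=1/2$ if $r=0$. Record each $\xi^i$ with weight $\lambda/h$, and feed $\lambda r_j$ to every $j$. If the total recorded weight is below $\Lambda_0$, return to Step 1. Otherwise output the point of Lemma 2.

Evaluating $f$ needs no call. With $\|\cdot\|_F$ denoting the Frobenius norm, Step 2 may use

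$$\beta=\|L\|_F\bigl(\|\rho(\zeta)\|+\sqrt2(\|\hat C\|_F+1)\|L\|_F\bigr).$$

A run is good if two conditions hold. First, all entries of $CZ^TZ-C$ have absolute value at most $\eta/3$. Second, in each of the first $\lceil4\Lambda_0\rceil+2$ iterations, the squared row norms in Step 1 lie between $1/2$ and $3/2$ times the respective numbers

$$p_i=\sum_j\Omega_{jj}C_{ij}^2,\qquad p_i'=\sum_j\Omega_{jj}C_{ji}^2.$$

The rows of $C$ have norm at most one, and each $S$ is drawn after $\Omega$ is fixed. So Lemma 4 shows that a run is good with probability at least $1/2$.

**LEMMA 8.** *In these iterations of a good run, $\|\rho(\zeta+\Delta)-f(\Delta)\|_*\le R^2/32$ for all $\Delta\in\mathcal K$.*

*Proof.* Let $E=C-\hat C$. An entry kept in Step 0 has error at most $\eta/3\le|C_{ij}|$. An entry replaced by zero has error $|C_{ij}|\le\eta$. Thus

$$|E_{ij}|\le\min\{\eta,|C_{ij}|\}.$$

Since $B\subseteq P$, we have $\Omega^{1/2}E\Omega^{1/2}=0$. Row $i$ of $E\Omega^{1/2}$ vanishes if $i\in P$, and otherwise its squared norm is at most $p_i\le\eta$. In the same way, each column of $\Omega^{1/2}E$ has squared norm at most $\eta$. Consequently, every $v\in\mathcal K$ satisfies

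$$\|Ev\|_*\le\frac{2R^3}\theta\sqrt\eta+\frac{R^4}{\theta^2}\eta=0.0201\,R^2\le\frac{R^2}{32}.$$

Take $v=\sigma(\zeta+\Delta)-\sigma(\zeta)$, which lies in $\mathcal K$ because $|v|\le|\Delta|$. □

**LEMMA 9.** *A good run completes the stage in at most $4\Lambda_0+2$ iterations, and $V\le\theta^2\nu$ throughout.*

*Proof.* Consider one iteration, and let bars denote means over $i$. Lemmas 7 and 8 give

$$\overline{\Delta^T\rho(\xi)}\ge\|r\|_*-R^2/8.$$

Since $\zeta=\xi^i-\Delta^i$ for each $i$, it follows that

$$2\zeta^Tr\le2\,\overline{\xi^T\rho(\xi)}-2\|r\|_*+R^2/4.$$

Since $W_j<2$ outside $B$, the choice of $\lambda$ gives

$$\lambda\sum_jW_jr_j^2\le2\lambda\|r\|^2+\lambda\|r\|_*^2/R^2\le\overline{\|\rho(\xi)\|^2}+\|r\|_*.$$

By Lemma 3(i), the iteration increases $V$ by at most $\lambda(R^2/4-\bar\chi-\|r\|_*)$. Let $\Lambda\le\Lambda_0+\frac12$ be the weight recorded so far. Summing over the iterations $t$, we obtain

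$$V+\sum_t\lambda_t\|r^t\|_*+\sum_t\lambda_t\bar\chi_t\le R^2\Lambda/4, \tag{5.1}$$

where each norm is that of its own iteration. By Lemma 1,

$$V+\sum_t\lambda_t\|r^t\|_*\le\tfrac54R^2\Lambda\le\theta^2\nu.$$

Every iteration has $\lambda_t=1/2$ or $\lambda_t\|r^t\|_*=R^2$. So the number of iterations performed is at most $2\Lambda+\frac54\Lambda$. The algorithm therefore stops within the stated number of iterations, all of which are covered by Lemma 8.

Finally, $\lambda\|r\|_\infty\le\theta$ in every iteration. Together with (5.1), this verifies the hypotheses of Proposition 3. □

**THEOREM 2.** *Suppose that Assumption A holds, and let $c\in[0,1/10]$. With $R=n^{5c}$, the implicit algorithm returns an $\varepsilon$-solution after $O(n^{1/2-c}\ell)$ calls in expectation. The expected number of entries read is $O(n^{1/2+9c}\ell)$, and the expected number of other operations is $n^{O(1)}\ln(2n/\varepsilon)$, up to a constant factor. In particular, $O(n^{2/5}\ell)$ calls suffice.*

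*Proof.* Consider a good run. Step 0 uses $O(\eta^{-2}\ln N)=O(R^{4/5}\ln N)$ solves. By Lemma 9, the iterations use $O(R^{4/5}\ln^2N)$ solves in all.

Lemma 9 also gives $|B|\le\nu$ and $\operatorname{tr}\Omega\le2\nu$. An index $i\in P\setminus B$ had $p_i+p_i'>\eta/3$ when it was added. This remains true, because $\Omega$ never decreases. Since $\|C\|\le1$,

$$\sum_i(p_i+p_i')\le2\operatorname{tr}\Omega\le4\nu.$$

Hence $|P|\le\nu+12\nu/\eta$, and the number of entries read is at most

$$2|P||B|=O(\nu^2/\eta)=O(R^{14/5}\ln^2N).$$

They are requested in batches of $n$, with at most one incomplete batch per iteration. As $R^2\le n$, this takes $O(R^{4/5}\ln^2N)$ calls.

The quantities $\|L\|_F$, $\|\hat C\|_F$ and $\|\zeta\|$ are bounded by polynomials in $N$. By Lemma 1, so are $\beta$ and $h$. Multiplying all the counts by the number of stages in Proposition 1 finishes the proof. □

We now return to the boxes of [10], in which bounds may be infinite.

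**COROLLARY 1.** *Let $F$ be affine and strongly monotone with a known modulus $\alpha>0$, and let $l<u$ have possibly infinite components. Let $x^*$ solve (1.1), choose $\hat x\in X$, and put $\delta=\|F(\hat x)\|/\alpha$ and $\kappa=\|M\|/\alpha$. After two evaluations of $F$, either algorithm finds $x\in X$ with $\|x-x^*\|\le\varepsilon\delta$. The bounds of Theorems 1 and 2 hold with $\ln(2n/\varepsilon)$ replaced by $\ln(2n\kappa/\varepsilon)$.*

*Proof.* Strong monotonicity and (1.1) give

$$\alpha\|x-x^*\|^2\le F(x)^T(x-x^*),\qquad\forall x\in X. \tag{5.2}$$

In particular $\|\hat x-x^*\|\le\delta$, and we may suppose that $\delta>0$. Apply the algorithm to the bounded box $X\cap[\hat x-\delta\mathbf 1,\hat x+\delta\mathbf 1]$, which contains $x^*$. The gap at its center is at most

$$\sqrt n\,\delta\,(\alpha\delta+\|M\|\sqrt n\,\delta)\le2n\kappa\alpha\delta^2.$$

Stop when $s^Ty\le\alpha\varepsilon^2\delta^2$. The proof of Proposition 1 bounds the number of stages by $O((\sqrt n/R)\ln(2n\kappa/\varepsilon))$, and (5.2) gives the distance bound. □

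## 6. Concluding Remarks

We have shown that continuation for monotone affine problems with box constraints can use polynomially fewer than $\sqrt n$ Newton solves, provided that it is randomized and can read selected entries of the inverse. The explicit algorithm reaches $n^{1/3}$ solves, and the implicit algorithm reaches $n^{2/5}$ calls of both kinds together, up to logarithmic factors.

A stage uses only the representation $z=C(w-\tau)$ with $\|C\|\le1$. The same representation holds for a primal-dual pair of linear programs, where $C$ is the reflection in the kernel of the scaled constraint matrix. Given a starting point in $\mathcal N(\mu)$, the counts per stage therefore apply to linear programming, with products and entries of the weighted projection matrix.

The entries are essential to our proof. If the explicit algorithm obtained them by solving for whole columns, our bound for a stage would be of order $\theta+R^2/\theta\ge R$, which gives back $\sqrt n$ in total. We have not settled whether solves alone permit an exponent below $1/2$, and we claim no optimality for the exponents $1/3$ and $2/5$. The auxiliary arithmetic is polynomial but large, and the algorithms have not been tested numerically.
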